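# Recovering OR from the ⊕ Operation: The Exact Number of Halvings

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a vector lattice, the OR operation $x\vee y$ is recovered from the XOR operation $x\oplus y=(x-y)\vee(y-x)$ after one halving. We prove that, for an integer $c$, the element $c(x_1\vee\dots\vee x_n)$ is given by a formula in $+,-,\oplus$, of any length and depth, if and only if $2^{\lceil\log_2n\rceil}$ divides $c$. The same criterion, applied termwise, decides every integer combination of ORs of the variables. We then replace $\oplus$ by an arbitrary finite set of operations built from $+,-,\vee,\wedge$. Unless this set already expresses $x\vee y$, the least positive multiplier $c$ either does not exist or grows at least like a power of $n$. The proofs count lattice points modulo a prime.

**Keywords:** ⊕ operation; vector lattice; piecewise linear function; lattice polytope; expressibility

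**MSC:** 06F20; 08A40; 46A40; 52B20

## 1. Introduction

The $\oplus$ operation entered the theory of variational inclusions through the work of Li and his co-authors; see, for example, [2]. Ahmad et al. [1] work with four operations $\vee,\wedge,\oplus,\odot$, called OR, AND, XOR and XNOR, and motivate $\oplus$ by its Boolean namesake. The analogy is loose. For instance, the associativity mentioned in [1] fails on the real line, where $(1\oplus2)\oplus3=2$ and $1\oplus(2\oplus3)=0$. It is therefore natural to ask what can actually be built from this XOR.

Clearly $x\odot y=-(x\oplus y)$, and
$$2(x\vee y)=x+y+(x\oplus y). \tag{1}$$
Applying (1) along a knockout tournament expresses $2^{\lceil\log_2n\rceil}(x_1\vee\dots\vee x_n)$ by $+,-,\oplus$. Can a longer formula achieve a smaller multiplier? The congruence $|a|\equiv a \pmod 2$ shows only that the multiplier is even, and leaves open whether $2$ works for every $n$.

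The closest earlier work concerns the depth of networks built from the gate $x\vee0$ (ReLU). Haase, Hertrich and Loho [3] proved that, with integer weights, the maximum of $n$ numbers needs $\lceil\log_2n\rceil$ hidden layers. Averkov, Hojny and Merkert [4] obtained the bound $\lceil\log_pn\rceil$ when the denominators of the weights are prime to $p$. With unrestricted weights, two hidden layers suffice, by Brunck et al. [5]. Cheng [6] studied the least multiplier for integer networks with two hidden layers, and showed that it is $2$ for six inputs and $2$ or $6$ for seven. These results bound or fix the depth. Our question imposes no bound on the depth, and we have not found it in the literature.

In this paper, we show that the tournament multiplier is optimal for every $n$ (Theorem 1). This statement implies the depth bound of [3]. We also prove that no finite set of integer piecewise linear operations keeps the multiplier bounded unless it expresses $x\vee y$ itself (Theorem 2).

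The idea of studying Newton polytopes modulo a prime comes from [3,4], where volumes are used. We use lattice point counts, organized in a ring that is a version modulo $p$ of the polytope algebra of [9–11].

## 2. Preliminaries

An identity in $+,-,\vee,\wedge$ that holds in $\mathbb R$ holds in every vector lattice [12, Section 1.d]. Conversely, let $\xi$ be a nonzero positive vector in an ordered Hilbert space. All four operations are defined on the line $\mathbb R\xi$, and there they are the operations of $\mathbb R$. Hence our formulas are valid in every vector lattice, and our impossibility results hold in every ordered Hilbert space with a nonzero cone. From now on the variables are real.

**Definition 1.** Let $\mathcal P_n$ be the group of continuous functions $f:\mathbb R^n\to\mathbb R$ for which there are finitely many linear forms with integer coefficients such that, at each point, $f$ equals one of them. The forms that agree with $f$ on a nonempty open set are its *pieces*. Let $\mathcal C_n$ be the set of convex members of $\mathcal P_n$.

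Each $f\in\mathcal P_n$ is positively homogeneous and equals one of its pieces at every point. We write
$$x^\pm=(\pm x)\vee0,\qquad M_S=\bigvee_{i\in S}x_i,\qquad M_n=x_1\vee\dots\vee x_n,\qquad \mu_n=0\vee x_1\vee\dots\vee x_n .$$
A member of $\mathcal C_n$ is the maximum of its pieces. It is thus the support function $h_P(x)=\max_{a\in P}\langle a,x\rangle$ of a unique lattice polytope $P$, and we put $\chi(h_P)=\#(P\cap\mathbb Z^n)$. Recall that $h_{P+Q}=h_P+h_Q$. The following fact is standard.

**Lemma 1.** *For $f_1,\dots,f_m\in\mathcal P_n$, there is $w\in\mathcal C_n$ such that every $w+f_j$ is convex.*

**Proof.** For one function $f$ with pieces $\ell_i$, take $w=\sum_{i<j}|\ell_i-\ell_j|$. Along any line, each drop in the slope of $f$ is compensated by a rise in the slope of $w$. For several functions, add the corresponding $w$. □

In particular, $\mathcal P_n$ consists exactly of the functions given by formulas in $+,-,\vee,\wedge$.

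**Lemma 2** (Bernstein [7], McMullen [8]). *For $w_1,\dots,w_m\in\mathcal C_n$, the number $\chi(t_1w_1+\dots+t_mw_m)$ is a polynomial of total degree at most $n$ in the nonnegative integers $t_1,\dots,t_m$.*

**Definition 2.** A *gate* is a member of some $\mathcal P_m$. For a set $\Gamma$ of gates, $\mathcal E_n(\Gamma)$ is the smallest subgroup of $\mathcal P_n$ that contains $x_1,\dots,x_n$ and contains $\gamma(f_1,\dots,f_m)$ whenever $\gamma\in\Gamma$ and $f_1,\dots,f_m\in\mathcal E_n(\Gamma)$. We write $\mathcal E_n=\mathcal E_n(\{\oplus\})$.

Substituting members of $\mathcal E_n(\Gamma)$ into a member of $\mathcal E_m(\Gamma)$ gives a member of $\mathcal E_n(\Gamma)$.

**Definition 3.** Let $p$ be a prime. Let $\mathbb F_p[\mathcal P_n]$ be the group algebra, with basis elements $[f]$ and product $[f][g]=[f+g]$. An element $\sum_ja_j[f_j]$ is *null* if there is $w_0\in\mathcal C_n$ such that, for all $w\in w_0+\mathcal C_n$, each $w+f_j$ is convex and
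$$\sum_ja_j\,\chi(w+f_j)=0\quad\text{in }\mathbb F_p.$$

The null elements form an ideal. For a sum, add the two functions $w_0$. For a product with $[g]$, add to $w_0$ a function $w_1\in\mathcal C_n$ with $w_1+g$ convex. We denote the quotient ring by $R_{n,p}$ and keep the notation $[f]$ for the images, so that $[0]=1$.

We now establish the properties of this ring that will be needed.

**Proposition 1.** *The following hold in $R_{n,p}$:*

*(i) $[\ell]=1$ for every integer linear form $\ell$;*

*(ii) $[f\vee g]+[f\wedge g]=[f]+[g]$ for all $f,g\in\mathcal P_n$;*

*(iii) every product of $n+1$ factors of the form $[f]-1$ is zero;*

*(iv) the unit $[\mu_n]$ has multiplicative order $p^{\lceil\log_p(n+1)\rceil}$.*

**Proof.** (i) Translation by a lattice vector preserves the number of lattice points.

(ii) Choose $w_0$ by Lemma 1 for $f$, $g$ and $f\wedge g$. For $w\in w_0+\mathcal C_n$, write $w+f=h_P$ and $w+g=h_Q$. Then $w+(f\vee g)$ is the support function of $\operatorname{conv}(P\cup Q)$. The function $w+(f\wedge g)=h_P\wedge h_Q$ is convex, so it is the support function of
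$$\{y:\langle y,\cdot\rangle\le h_P\wedge h_Q\}=P\cap Q.$$

We claim that $P\cup Q$ is convex. Otherwise, take $y\in\operatorname{conv}(P\cup Q)$ outside $P\cup Q$. The open sets $\{h_P<\langle y,\cdot\rangle\}$ and $\{h_Q<\langle y,\cdot\rangle\}$ are nonempty. They are disjoint, since $\langle y,\cdot\rangle\le h_P\vee h_Q$. But their union $\{h_P\wedge h_Q<\langle y,\cdot\rangle\}$ is convex and hence connected, a contradiction. Counting the lattice points of $P\cup Q$ by inclusion–exclusion now gives (ii).

(iii) We have
$$[g-g']-1=[g']^{-1}\big(([g]-1)-([g']-1)\big). \tag{2}$$
By Lemma 1, we may therefore assume that the $n+1$ functions are convex. The sum in Definition 3 is then a difference of order $n+1$ of a polynomial of degree at most $n$, by Lemma 2. So it vanishes.

(iv) For $([\mu_n]-1)^n$ and any $w\in\mathcal C_n$, the sum in Definition 3 is the $n$th difference in $t$ of the polynomial $\chi(sw+t\mu_n)$, evaluated at $(s,t)=(1,0)$. This difference is constant, by Lemma 2. At $s=0$, the polynomial is $\binom{t+n}{n}$, so the constant is $1$. Hence $([\mu_n]-1)^n\ne0$. Together with (iii), this shows that
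$$[\mu_n]^{p^j}-1=([\mu_n]-1)^{p^j}$$
vanishes exactly when $p^j\ge n+1$. □

**Proposition 2.** *Let $h,g_1,\dots,g_r\in\mathcal P_n$, and suppose that $h(x)\in\{g_1(x),\dots,g_r(x)\}$ for every $x$. Then*
$$\prod_{i=1}^r([h]-[g_i])=0\quad\text{in }R_{n,p}.$$

**Proof.** Put $a_i=g_i-h$, so that $[h]-[g_i]=[h](1-[a_i])$. Apply (2) to $a_i=a_i^+-a_i^-$. It suffices to show that $\prod_i(1-[b_i])=0$ for every choice of $b_i\in\{a_i^+,a_i^-\}$. For each such choice, $\bigwedge_ib_i=0$ by hypothesis.

By Proposition 1(ii) and the identity $a+b=(a\wedge b)+(a\vee b)$,
$$(1-[a])(1-[b])=(1-[a\wedge b])(1-[a\vee b]).$$
By induction, $\prod_i(1-[b_i])$ is a multiple of $1-[\bigwedge_ib_i]=0$. □

**Proposition 3.** *Every $f\in\mathcal E_n$ satisfies $[f]=1$ in $R_{n,2}$. In particular, if $h_P\in\mathcal E_n$, then $P$ contains an odd number of lattice points.*

**Proof.** The functions with $[f]=1$ form a group containing the coordinates. Suppose that $[f]=[g]=1$, and put $h=f\vee g$. By Proposition 2,
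$$[2h]-1=([h]-1)^2=([h]-[f])([h]-[g])=0.$$
By (1), $[f\oplus g]=[2h-f-g]=1$. This proves the first assertion.

Now let $w_0$ witness that $[h_P]-1$ is null. The polynomial $\varphi(t)=\chi(tw_0+h_P)-\chi(tw_0)$ has degree at most $n$ and is even at all integers $t\ge1$. Its difference of order $n+1$ vanishes, so $\varphi(0)=\chi(h_P)-1$ is also even. □

The next example illustrates Proposition 3.

**Example 1.** All pieces of $2(0\vee x\vee y)$ have even coefficients. However, its polytope is the triangle with vertices $(0,0),(2,0),(0,2)$, which contains six lattice points. Hence this function has no formula in $+,-,\oplus$. The same is true of $4\mu_4$, whose polytope contains $\binom84=70$ lattice points.

## 3. Formulation of the Problem and Main Results

Given a set $\Gamma$ of gates and $f\in\mathcal P_n$, we consider the following problem:
$$\text{find all integers }c\text{ such that }cf\in\mathcal E_n(\Gamma). \tag{3}$$
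The solutions form a subgroup of $\mathbb Z$. For $f=M_n$, let $c_n(\Gamma)$ be the least positive solution, with $c_n(\Gamma)=\infty$ if there is none.

(i) If $\Gamma=\{\oplus\}$ and $f=M_n$, then (3) is the question raised in Section 1.

(ii) If $\Gamma=\{x^+\}$, then $\mathcal E_n(\Gamma)=\mathcal P_n$. Only the depth of a formula remains to be studied, as in [3].

Solutions of (3) are produced by the usual tournament.

**Iterative Algorithm 1.** *Suppose that $d(x\vee y)\in\mathcal E_2(\Gamma)$ for an integer $d\ge1$. Given $f_1,\dots,f_m\in\mathcal E_n(\Gamma)$, let $k=\lceil\log_2m\rceil$ and repeat entries to obtain a list $f^{(0)}_1,\dots,f^{(0)}_{2^k}$. Define*
$$f_i^{(j+1)}=d\big(f^{(j)}_{2i-1}\vee f^{(j)}_{2i}\big),\qquad 0\le j<k,\quad 1\le i\le 2^{k-j-1}.$$
*Then $f_1^{(k)}=d^k(f_1\vee\dots\vee f_m)$ belongs to $\mathcal E_n(\Gamma)$.*

For $\Gamma=\{\oplus\}$, we may take $d=2$ by (1). We shall also use the inclusion–exclusion identity
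$$\bigwedge_{i\in K}y_i=\sum_{\emptyset\ne S\subseteq K}(-1)^{|S|+1}\bigvee_{i\in S}y_i. \tag{4}$$
By (4) and distributivity, every formula in $\vee$ and $\wedge$ applied to the variables is an integer combination of the functions $M_S$. The first part of the next theorem thus solves (3) for all such formulas when $\Gamma=\{\oplus\}$.

**Theorem 1.** *Let $n\ge1$.*

*(i) Let $f=\sum_Sa_SM_S$, where $S$ runs over the nonempty subsets of $\{1,\dots,n\}$ and $a_S\in\mathbb Z$. Then*
$$f\in\mathcal E_n\iff 2^{\lceil\log_2|S|\rceil}\ \text{divides}\ a_S\ \text{for every }S.$$
*In particular, $c_n(\{\oplus\})=2^{\lceil\log_2n\rceil}$.*

*(ii) An integer $c$ satisfies $c\,\mathcal P_n\subseteq\mathcal E_n$ if and only if $2^{\lceil\log_2(n+1)\rceil}$ divides $c$.*

**Proof.** By Propositions 3 and 1(iv), for every $m\ge1$,
$$c\mu_m\in\mathcal E_m\ \Longrightarrow\ 2^{\lceil\log_2(m+1)\rceil}\mid c. \tag{5}$$

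(i) Sufficiency follows from Algorithm 1. Conversely, let $f\in\mathcal E_n$ and fix a nonempty $T\subseteq\{1,\dots,n\}$. The function $g=\sum_{j\in T}(x_j\oplus0)$ lies in $\mathcal E_n$ and dominates every $x_j$ with $j\in T$. Substitute $g$ for all the variables outside $T$. This leaves $M_S$ unchanged when $S\subseteq T$, and turns it into $g$ otherwise. Subtracting an integer multiple of $g$, we obtain
$$f_T:=\sum_{\emptyset\ne S\subseteq T}a_SM_S\in\mathcal E_n.$$
Möbius inversion gives
$$a_SM_S=\sum_{\emptyset\ne T\subseteq S}(-1)^{|S\setminus T|}f_T\in\mathcal E_n .$$
If $|S|\ge2$, substitute $0$ for one variable in $S$ and for all variables outside $S$. Then $a_S\mu_{|S|-1}\in\mathcal E_{|S|-1}$, and (5) applies. For $|S|=1$, there is nothing to prove.

(ii) Necessity is (5). For sufficiency, we use the reduction of Wang and Sun [13]; see also [14]. By Lemma 1, the group $\mathcal P_n$ is generated by the functions $h_A=\max_{a\in A}\langle a,\cdot\rangle$, with $A\subset\mathbb Z^n$ finite and nonempty.

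If $|A|\ge n+2$, Radon's theorem splits $A$ into two sets $I,K$ whose convex hulls meet. Then $\min_{a\in K}\langle a,\cdot\rangle\le h_I$, and (4) yields
$$h_I=\bigwedge_{a\in K}h_{I\cup\{a\}}=\sum_{\emptyset\ne S\subseteq K}(-1)^{|S|+1}h_{I\cup S}.$$
The term $S=K$ is $\pm h_A$, and all the other terms involve smaller sets. Thus the functions $h_A$ with $|A|\le n+1$ generate $\mathcal P_n$. Algorithm 1 applies to each of them. □

**Corollary 1.** *Allow formulas to use $+,-,\oplus$, multiplication by rational numbers with odd denominators, and halving. Then $M_n$ has a formula in which halvings are nested at most $k$ deep if and only if $k\ge\lceil\log_2n\rceil$.*

**Proof.** Suppose that $f$ has such a formula. Since $(Ng)\oplus(Nh)=N(g\oplus h)$ for $N>0$, induction on the formula gives $2^kNf\in\mathcal E_n$ for some odd $N$. Theorem 1 then gives necessity, and the tournament gives sufficiency. □

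**Remark 1.** Suppose that an integer ReLU network with $k$ hidden layers computes $M_n$. By homogeneity, its biases may be set to zero. Since $2f^+=f+(f\oplus0)$, induction on the layers gives $2^kM_n\in\mathcal E_n$. Hence Theorem 1 implies the bound $k\ge\lceil\log_2n\rceil$ of [3].

**Example 2.** For $n\ge2$, a symmetric extension of $\oplus$ to $n$ arguments is the diameter
$$\bigvee_{i,j}(x_i\oplus x_j)=\bigvee_ix_i-\bigwedge_ix_i.$$
By (4), its coefficients are $a_S=\pm1$ for $|S|<n$, and $a_S=1+(-1)^n$ for $|S|=n$. Its least positive multiplier is therefore $2^{\lceil\log_2(n-1)\rceil}$. For five variables, four times the diameter has a formula in $+,-,\oplus$, although four times the maximum and four times the minimum do not.

We now turn to arbitrary gates. Recall that $\gamma$ is *odd* if $\gamma(-x)=-\gamma(x)$; the median of three numbers is an example. Let $d(\Gamma)$ be the greatest common divisor of all coefficients of all differences $\ell-\ell'$, where $\ell$ and $\ell'$ are pieces of the same gate of $\Gamma$. For instance, $d(\{\oplus\})=2$.

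**Theorem 2.** *Let $\Gamma$ be a set of gates, each having at most $r$ pieces. Put $d=d(\Gamma)$, and let $n\ge2$.*

*(i) If all gates of $\Gamma$ are odd, then $c_n(\Gamma)=\infty$.*

*(ii) If some gate is not odd and $d=1$, then $\mathcal E_n(\Gamma)=\mathcal P_n$.*

*(iii) If some gate is not odd and $d\ge2$, then $c_n(\Gamma)$ divides $d^{\lceil\log_2n\rceil}$. Moreover, for every prime $p$ dividing $d$ and every power $q\ge r$ of $p$,*
$$c_n(\Gamma)\ge\frac{n^\delta}{q},\qquad\text{where}\quad \delta=1-\frac{\log q}{\log D}>0,\quad D=pq-(p-1)(r-1). \tag{6}$$

**Proof.** In case (i), every member of $\mathcal E_n(\Gamma)$ is odd, whereas no nonzero multiple of $M_n$ is odd. From now on, assume that some gate is not odd. Then $r\ge2$ and $d\ge1$.

*Step 1: the upper bound.* Since $\mathcal P_1=\mathbb Zx+\mathbb Zx^+$, we have $\mathcal E_1(\Gamma)=\mathbb Zx+e\mathbb Zx^+$ for some integer $e\ge0$. For a gate $\gamma$ that is not odd, the function $x\mapsto\gamma(xa)$ is nonlinear for some integer vector $a$. Hence $e\ge1$. Every $\psi\in\mathcal E_1(\Gamma)$ satisfies
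$$\psi(1)+\psi(-1)\equiv0\pmod e.$$

Take any $\gamma\in\Gamma$ and integer vectors $a,b$. Apply this congruence to $\psi(x)=\gamma(xa+ex^+b)$ and to $\psi(x)=\gamma(xa)$, and subtract. We obtain $\gamma(a+eb)\equiv\gamma(a)\pmod e$.

A piece $\ell$ of $\gamma$ agrees with $\gamma$ on a nonempty open cone, and we can choose $b$ so that $a+eb$ lies in that cone. Hence $\gamma(a)\equiv\ell(a)\pmod e$ for all integer vectors $a$. Any two pieces of $\gamma$ thus have congruent coefficients modulo $e$, and so $e$ divides $d$.

It follows that $d(x\vee y)=dy+d(x-y)^+\in\mathcal E_2(\Gamma)$. This proves (ii). With Algorithm 1, it also proves the divisibility statement in (iii).

*Step 2: an ideal attached to $\Gamma$.* Let $p$ divide $d$. Each $\gamma\in\Gamma$ can be written as $\gamma=\ell_\gamma+p\gamma'$, where $\ell_\gamma$ is one of its pieces and $\gamma'$ is a gate with at most $r$ pieces. Put $\mathcal E=\mathcal E_{n-1}(\Gamma)$ and
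$$\mathcal G=\{\gamma'(f_1,\dots,f_m):\gamma\in\Gamma,\ f_1,\dots,f_m\in\mathcal E\}.$$
Let $J$ be the ideal of $R_{n-1,p}$ generated by the elements $[h]-1$ with $h\in\mathcal G$. By Proposition 1(iii), $J^n=0$. We claim that
$$[f]-1\in J^p\qquad\text{for all }f\in\mathcal E. \tag{7}$$

The members of $\mathcal E$ satisfying (7) form a group containing the coordinates. Suppose that $f_1,\dots,f_m$ lie in this group. Then
$$\gamma(f_1,\dots,f_m)=\ell_\gamma(f_1,\dots,f_m)+ph\qquad\text{with }h\in\mathcal G.$$
The first summand lies in the group, and $[ph]-1=([h]-1)^p\in J^p$. So $\gamma(f_1,\dots,f_m)$ satisfies (7) as well, which proves the claim.

*Step 3: the $q$th power maps $J$ into $J^D$.* Let $h=\gamma'(f_1,\dots,f_m)\in\mathcal G$. Substitute $f_1,\dots,f_m$ into the pieces of $\gamma'$, repeating pieces if necessary. We obtain $g_1,\dots,g_r\in\mathcal E$ such that $h$ equals one of them at each point. Put $u=[h]-1$ and $v_i=[g_i]-1$. Then $u\in J$, and $v_i\in J^p$ by (7). Proposition 2 gives
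$$\prod_{i=1}^r(u-v_i)=0.$$

In $\mathbb Z[y_1,\dots,y_r][t]$, divide $t^q$ by the monic homogeneous polynomial $\prod_i(t-y_i)$. The remainder has the form $\sum_{j<r}s_j(y)t^j$, where $s_j$ is homogeneous of degree $q-j$. Hence
$$u^q=\sum_{j=0}^{r-1}s_j(v)\,u^j\in\sum_{j=0}^{r-1}J^{\,p(q-j)+j}\subseteq J^D.$$
The map $z\mapsto z^q$ is a ring endomorphism of $R_{n-1,p}$, and the elements $u$ generate $J$. This map therefore sends $J$ into $J^D$, and $J^k$ into $J^{kD}$ for every $k\ge1$.

*Step 4: the lower bound.* We have $D-q=(p-1)(q-r+1)>0$, so $\delta>0$. Put $s=\lceil\log_Dn\rceil$. By (7) and $s$ applications of Step 3, every $f\in\mathcal E$ satisfies
$$[f]^{q^s}-1=([f]-1)^{q^s}\in J^{D^s}\subseteq J^n=0.$$

Let $c=c_n(\Gamma)$. Setting $x_n=0$ in $cM_n$ shows that $c\mu_{n-1}\in\mathcal E$. Thus the order of $[\mu_{n-1}]$ divides $cq^s$. By Proposition 1(iv), this order is at least $n$. Consequently,
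$$n\le cq^s\le c\,q\,n^{\log q/\log D}=c\,q\,n^{1-\delta},$$
which is (6). □

**Remark 2.** The exponent in (6) is asymptotically best possible for fixed $p$ and large $r$. Taking $q$ between $r\log r$ and $pr\log r$ gives
$$\delta=(1+o(1))\frac{\log p}{\log r}\qquad(r\to\infty).$$
On the other hand, the gate $pM_r$ has $r$ pieces and $d=p$. A tournament with $r$ players in each match gives
$$c_n(\{pM_r\})\le p^{\lceil\log_rn\rceil}\le p\,n^{\log p/\log r}.$$

**Corollary 2.** *If $\Gamma$ is finite and the sequence $c_n(\Gamma)$ is bounded, then $x\vee y\in\mathcal E_2(\Gamma)$. In particular, for an integer $d\ge2$, the class of all gates whose pieces are congruent modulo $d$ is not generated by $+$, $-$ and finitely many of its members.*

**Proof.** Boundedness excludes cases (i) and (iii) of Theorem 2, which gives the first assertion. The class in question consists of the gates $\ell+dh$, with $\ell$ an integer linear form and $h$ a gate. It is closed under $+$, $-$ and substitution. It contains $dM_n$ for every $n$, but it does not contain $x\vee y$. A finite generating set would contradict the first assertion. □

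## 4. Conclusions

We determined which integer combinations of ORs of the variables can be written with $+$, $-$ and $\oplus$. The OR of $n$ elements requires exactly $\lceil\log_2n\rceil$ nested halvings, however long the formula. Any finite set of integer piecewise linear operations that expresses a nonzero multiple of $x\vee y$, but not $x\vee y$ itself, needs a multiplier of polynomial growth.

We have not described all members of $\mathcal E_n$, determined the exact growth of $c_n(\Gamma)$ for a general fixed $\Gamma$, or treated irrational scalars.
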